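\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ord}{\mathcal{O}}

\title{The Exact Orders of Convergence of the Dinkelbach Method for
Quadratic Fractional Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the Dinkelbach method minimizes a ratio of two quadratic functions under a two-sided quadratic constraint. The only assumption is that the denominator is positive on the feasible set. If the minimum is attained, every infinite run of the method converges with exact order $4/3$, $2$, $3$ or $4$, and all four orders occur on a ball in $\R^3$. If the infimum is finite but not attained, the order is exactly $2$. If the problem is unbounded, each step asymptotically either doubles the parameter or squares it up to a constant factor. For attained problems with $m$ quadratic constraints whose subproblems have no duality gap, we determine the set of possible orders for every $m$. It is a finite set of fractions with numerators at most $2^{m+1}$. When a duality gap is allowed, two convex constraints already produce every rational order greater than one.
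\end{abstract}

\section{Introduction}\label{sec:1}
We consider the quadratic fractional program
\begin{equation}\label{P}
{\rm (P)}\qquad \lambda^*=\inf\left\{\frac{f_1(x)}{f_2(x)}: x\in X\right\},\qquad
X=\{x\in\R^n: u\le g(x)\le v\}\ne\emptyset,
\end{equation}
studied by Nguyen, Sheu and Xia \cite{NSX}. Here $f_1$, $f_2$ and $g$ are polynomials of degree at most two, none of which need be convex, and the values $u=-\infty$, $v=+\infty$ are allowed. Throughout, (P) is {\it well-defined}, which means that $f_2>0$ on $X$. We do not require $f_2$ to be bounded away from zero.

The method of Dinkelbach \cite{Dink} works with the subproblems
\begin{equation}\label{Pl}
{\rm (P)}_\lambda\qquad f(\lambda)=\inf\{f_1(x)-\lambda f_2(x): x\in X\}.
\end{equation}
Starting from $x^0\in X$, it sets
\begin{equation}\label{iter}
\lambda_k=\frac{f_1(x^k)}{f_2(x^k)},\qquad x^{k+1}=\text{any optimal solution of }{\rm (P)}_{\lambda_k}.
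\end{equation}
It stops if $f(\lambda_k)=0$, in which case $x^k$ is optimal, or if ${\rm (P)}_{\lambda_k}$ has no optimal solution. If neither ever happens, we speak of an {\it infinite run}. An infinite run has {\it exact order} $p>1$ if $\lambda_k\to\lambda^*>-\infty$ and
$$
\lim_{k\to\infty}\frac{\lambda_{k+1}-\lambda^*}{(\lambda_k-\lambda^*)^p}\ \text{ exists and lies in }(0,\infty).
$$
Such a run needs $\log\log(1/\epsilon)/\log p+O(1)$ steps to reach accuracy $\epsilon$, where the $O(1)$ term depends on the instance and on the run.

In \cite{NSX} the iteration is replaced by semidefinite programming (SDP), and its slow convergence is given as a reason to prefer the SDP. We ask how slow, and how fast, the iteration can actually be: {\it which exact orders occur for} (P)? The answer comes from the SDP itself.

The recursion (\ref{iter}) is Newton's method for the concave function $f$ \cite{Iba}. Schaible \cite{Sch} proved superlinear convergence for compact $X$. For a possibly degenerate ellipsoid, Beck and Teboulle \cite{BT09} obtained superlinear convergence and an $O(\sqrt{\log(1/\epsilon)})$ iteration bound, under conditions that guarantee attainment. Chen, Zheng and Xia \cite{CZX} analyze accelerated variants under smoothness assumptions on $f$. For (P), however, $f$ need not be twice differentiable at $\lambda^*$.

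The closest results on degenerate subproblems are error bounds. Jiang and Li \cite{JL} proved a H\"older error bound with exponent $1/4$ for the trust region subproblem. Wu and Xia \cite{WuXia} showed that the sharp exponent is $1/2$ or $1/4$ at minimizers on the smooth part of any quadric. On a ball, the exponent $1/4$ readily implies an order of at least $4/3$. But an error bound concerns the single function $f_1-\lambda^*f_2$, and it does not determine the order. In Example \ref{ex:ball}, one such function gives the orders $4/3$, $2$ and $4$. To our knowledge, the possible orders have not been determined before, even for a ball.

We prove that every infinite run for (P) behaves in one of the following ways.
\begin{itemize}
\item If (P) is attained, the exact order is $4/3$, $2$, $3$ or $4$ (Theorem \ref{thm:four}).
\item If (P) is bounded but not attained, the exact order is $2$ (Theorem \ref{thm:un}).
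\item If (P) is unbounded, then either $\lambda_{k+1}\sim2\lambda_k$, or $\lambda_{k+1}\sim-C\lambda_k^2$ for some $C>0$ (Theorem \ref{thm:un}).
\end{itemize}
All seven possibilities occur. In particular, convergence to a finite $\lambda^*$ is never merely linear, even when $X$ is unbounded and $\inf_Xf_2=0$.

The idea is as follows. By the S-lemma, $f$ is the value function of a matrix inequality with one multiplier. As $\lambda\downarrow\lambda^*$, the entries of this matrix can have at most four different rates of growth or decay, whatever its size. Optimality forces some of these rates to be midpoints of others, and this leaves five candidates for the order. Well-definedness removes one of them, namely $3/2$.

The argument also applies to the problem with $m$ constraints considered by Beck and Teboulle \cite{BT10},
\begin{equation}\label{QCRQ}
{\rm (QCRQ)}\qquad \inf\left\{\frac{f_1(x)}{f_2(x)}: g_1(x)\le0,\dots,g_m(x)\le0\right\},
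\end{equation}
provided its subproblems have no duality gap. We keep the notation $X$, $\lambda^*$, $f$ for this problem, and we cover both problems by one hypothesis.

\medskip
\noindent{\bf Assumption H$_m$}\quad There are quadratic functions $g_1,\dots,g_m$ such that
$$
\{x: g_1(x)=\dots=g_m(x)=0\}\subseteq X\subseteq\{x: g_1(x)\le0,\dots,g_m(x)\le0\}
$$
and, for all $\lambda>\lambda^*$ close enough to $\lambda^*$,
$$
f(\lambda)=\sup_{\mu\ge0}\ \inf_{x\in\R^n}\Big\{f_1(x)-\lambda f_2(x)+\sum_{i=1}^m\mu_ig_i(x)\Big\}.
$$

Every attained (P) with an infinite run satisfies Assumption H$_1$ after a normalization. Assumption H$_m$ holds, for instance, in the classical setting where $f_1\ge0$ is convex, $f_2$ is concave, and the $g_i$ are convex with a Slater point.

Section \ref{sec:2} proves the classification for (P) and gives examples. Section \ref{sec:3} determines the orders of attained problems (QCRQ) under Assumption H$_m$. Section \ref{sec:4} shows that no finite list exists without this assumption. Section \ref{sec:5} concludes.

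\section{The Dinkelbach method under a two-sided quadratic constraint}\label{sec:2}
We first relate the order to the shape of $f$ and settle the problems that are not attained. We then prove a theorem on parametric matrix inequalities and derive the four orders from it.

For $q(x)=x^TAx+2b^Tx+c$ we write $M(q)=\left(\begin{smallmatrix}A&b\\ b^T&c\end{smallmatrix}\right)$. Thus $q\ge0$ on $\R^n$ if and only if $M(q)\succeq0$. We put $E=M(1)$.

We use three standard facts \cite{BCR,vdD}. The value function of a semialgebraic family of optimization problems is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Finally, a semialgebraic function $\xi$ on $(0,t_0)$ either vanishes for all small $t$ or has a convergent Puiseux expansion $\xi(t)=ct^\alpha+\cdots$ with $c\ne0$ and $\alpha\in\mathbb Q$, which may be differentiated term by term. We call $\val\xi=\alpha$ the {\it valuation} of $\xi$, and we set $\val0=\infty$.

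\subsection{Iterates, multipliers, and unattained cases}\label{sec:2.1}
The first lemma holds for any nonempty semialgebraic set $X$ on which $f_2>0$. Part (i) is classical.

\begin{lemma}\label{lem:newton}
{\rm (i)} In an infinite run, $f$ is finite on $(-\infty,\lambda_0]$, $\lambda_k\downarrow\lambda^*$, and the sequences $f_1(x^k)$ and $f_2(x^k)$ are bounded.

{\rm (ii)} If moreover $\lambda^*$ is attained, then there are $\sigma>0$, $c>0$ and a rational $p>1$ such that
\begin{equation}\label{rho}
\rho(t):=-f(\lambda^*+t)-\sigma t\sim ct^p\qquad(t\downarrow0),
\end{equation}
and the run has exact order $p$.

{\rm (iii)} Conversely, suppose that $\lambda^*$ is attained, that {\rm(\ref{rho})} holds with $\sigma,c>0$ and $p>1$, and that ${\rm (P)}_{\lambda^*+t}$ is attained for all small $t>0$. Then there is an infinite run of exact order $p$.
\end{lemma}

\begin{proof}
(i) The function $f$ is concave, nonincreasing, finite at $\lambda_0$ and negative on $(\lambda^*,\infty)$. The number $-f_2(x^{k+1})$ is a supergradient of $f$ at $\lambda_k$, and
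\begin{equation}\label{step}
\lambda_{k+1}=\lambda_k+\frac{f(\lambda_k)}{f_2(x^{k+1})}<\lambda_k .
\end{equation}
By concavity, $0<f_2(x^k)\le f_2(x^1)$ for $k\ge1$. Since $f(\lambda_0)\le f_1(x^k)-\lambda_0f_2(x^k)\le0$, the sequence $f_1(x^k)$ is bounded too. If $\lambda_k$ had a limit $\bar\lambda>\lambda^*$, every step would decrease $\lambda_k$ by at least $|f(\bar\lambda)|/f_2(x^1)>0$, which is impossible.

(ii) The function $\phi(t)=-f(\lambda^*+t)$ is convex, $\phi(0)=0$, and $\phi(t)\ge tf_2(x^*)$ for every optimal $x^*$. Hence $\sigma:=\phi'(0+)\ge f_2(x^*)>0$ and $0\le\rho(t)=o(t)$. Put $e_k=\lambda_k-\lambda^*>0$. For large $k$, (\ref{step}) reads
$$
e_{k+1}=\frac{e_k\rho'(e_k)-\rho(e_k)}{\sigma+\rho'(e_k)} .
$$
So $\rho$ does not vanish identically near $0$. This gives (\ref{rho}), and then $e_{k+1}/e_k^p\to(p-1)c/\sigma$.

(iii) Let $x$ solve ${\rm (P)}_{\lambda^*+t}$ with $t>0$ small. Its ratio is less than $\lambda^*+t$. If the ratio were $\lambda^*$, then $\phi(t)=tf_2(x)\le\sigma t$, contrary to $\rho(t)>0$. By induction, the run started at $x$ is infinite, and (ii) applies.
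\end{proof}

The iterates depend on the set $X$ and not on its description. We may therefore assume one of two normal forms:
\begin{itemize}
\item[(N1)] $u=-\infty$, $v=0$, and $g$ takes a negative value;
\item[(N2)] $\inf g<u\le v<\sup g$, and $g$ has degree exactly two.
\end{itemize}
Indeed, if the inequalities in (N2) fail, one bound is redundant and $X=\{h\le0\}$ for a quadratic function $h$. If they hold and $g$ is affine, the same is true with $h=(g-u)(g-v)$. If $h$ takes a negative value, we are in case (N1). Otherwise $X$ is the zero set of a nonnegative quadratic function, hence an affine subspace. We then use affine coordinates on $X$ and take $g\equiv-1$.

Let $\psi(\mu)=\sup\{\mu\tau: \tau\in\R,\ u\le\tau\le v\}$, so that $\mu g-\psi(\mu)\le0$ on $X$. The next lemma is a form of the S-lemma with interval bounds of Wang and Xia \cite{WangXia}. We include a short derivation that also covers $u=v$.

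\begin{lemma}\label{lem:S}
Assume {\rm(N1)} or {\rm(N2)}. If a quadratic function $q$ is nonnegative on $X$, then $q+\mu g-\psi(\mu)\ge0$ on $\R^n$ for some $\mu$ with $\psi(\mu)<\infty$.
\end{lemma}

\begin{proof}
Under (N1) this is the classical S-lemma \cite{PT}. Under (N2) we use \cite[Theorem 3]{XWS}: if $h$ has degree exactly two and takes both signs, and $q\ge0$ on $\{h=0\}$, then $q+\mu h\ge0$ on $\R^n$ for some real $\mu$. This gives $q+\mu_u(g-u)\ge0$ and $q+\mu_v(g-v)\ge0$. If $\mu_v\ge0$, take $\mu=\mu_v$. If $\mu_u\le0$, take $\mu=\mu_u$. Otherwise the two inequalities show that $q\ge0$ on $\{g\le u\}$ and on $\{g\ge v\}$, so $\mu=0$ works.
\end{proof}

Consequently, whenever $f(\lambda)$ is finite there is a {\it multiplier} $\mu$ for $\lambda$, that is, a number with $\psi(\mu)<\infty$ and
\begin{equation}\label{mult}
f(\lambda)=\inf_{x\in\R^n}\{f_1(x)-\lambda f_2(x)+\mu g(x)-\psi(\mu)\}.
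\end{equation}

\begin{theorem}[Unattained cases]\label{thm:un}
Consider an infinite run for a well-defined {\rm(P)} that has no optimal solution.

{\rm (i)} If $\lambda^*>-\infty$, the run has exact order $2$.

{\rm (ii)} If $\lambda^*=-\infty$, then either $\lambda_{k+1}/\lambda_k\to2$, or $\lambda_{k+1}/\lambda_k^2$ has a finite negative limit.
\end{theorem}

\begin{proof}
Assume (N1) or (N2). Write $\partial_w$ for the derivative in the direction $w$. Let $L$ be the space of all $w$ for which $\partial_wf_1$, $\partial_wf_2$ and $\partial_wg$ vanish identically. Projecting the iterates onto $L^\perp$ changes no function value, so we may assume $x^k\in L^\perp$. A cluster point of $(x^k)$ would be optimal. Hence $\|x^k\|\to\infty$, and along a subsequence $x^k/\|x^k\|\to w\in L^\perp$.

{\it Step 1: the multiplier is affine in $\lambda$.} Let $\mu$ be a multiplier for some $\lambda\le\lambda_0$, and put
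$$
\ell=f_1-\lambda f_2+\mu g-\psi(\mu)-f(\lambda)\ge0 .
$$
On $X$ we have $\ell\le f_1-\lambda f_2-f(\lambda)$, so $\ell(x^k)$ is bounded by Lemma \ref{lem:newton}. The form $M(\ell)\succeq0$ therefore vanishes at $(w,0)$, and so $(w,0)$ lies in its kernel. This means
$$
\partial_wf_1-\lambda\,\partial_wf_2+\mu\,\partial_wg\equiv0 .
$$
If $\partial_wg\equiv0$, two values of $\lambda$ would give $w\in L$. So there is a point where $\partial_wg\ne0$. Evaluating there gives $\mu=\nu_1-\lambda\nu_2$, with $\nu_1,\nu_2$ independent of $\lambda$.

{\it Step 2: an explicit formula for $f$.} For $\lambda\le\lambda_0$ we have, on all of $\R^n$,
$$
f_1-\lambda f_2+(\nu_1-\lambda\nu_2)g-\psi(\nu_1-\lambda\nu_2)\ge f(\lambda)\ge f(\lambda_0).
$$
Dividing by $|\lambda|$ and letting $\lambda\to-\infty$ yields $f_2+\nu_2g\ge\psi(\nu_2)$ on $\R^n$.

Choose $\bar\lambda\in(\lambda^*,\lambda_0]$ so that $\nu_1-\lambda\nu_2$ does not change sign on $(\lambda^*,\bar\lambda]$. On this interval $\psi(\nu_1-\lambda\nu_2)=\tau(\nu_1-\lambda\nu_2)$ for a fixed finite $\tau\in\{u,v\}$. Put $h_i=f_i+\nu_i(g-\tau)$. Then
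$$
f(\lambda)=\inf_{\R^n}(h_1-\lambda h_2)\quad(\lambda^*<\lambda\le\bar\lambda),\qquad
h_2\ge\psi(\nu_2)-\nu_2\tau\ge0\ \text{ on }\R^n .
$$
The Hessians of $h_2$ and $h_1-\bar\lambda h_2$ are positive semidefinite, so they are simultaneously diagonalizable by congruence. We can thus choose affine coordinates $y$ in which $h_1$ is separable and $h_2=\gamma_2+y_1^2+\dots+y_r^2$. Minimizing over each coordinate gives
\begin{equation}\label{sec}
f(\lambda)=\gamma_1-\gamma_2\lambda-\sum_{i=1}^r\frac{\kappa_i}{a_i-\lambda}\qquad(\lambda^*<\lambda<\bar\lambda),
\end{equation}
where $\gamma_2\ge0$, $\kappa_i\ge0$ and $a_i\ge\bar\lambda$.

{\it Step 3: the rates.} For large $k$, (\ref{step}) is the Newton step for (\ref{sec}), and $f'(\lambda_k)=-f_2(x^{k+1})<0$. If $\lambda^*$ is finite, then $f(\lambda^*)=0$, because $f(\lambda^*)\ge0$ and $f$ is continuous at $\lambda^*$.

Let $\kappa=\sum_i\kappa_i$. If $\kappa=0$, then $\gamma_2>0$. As $f<0$ on $(\lambda^*,\bar\lambda)$, the value $\lambda^*$ is then finite and a Newton step lands on it, which is impossible. Hence $\kappa>0$.

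If $\lambda^*$ is finite, the right side of (\ref{sec}) is analytic at $\lambda^*$, with negative first and second derivatives there. Newton's method then has exact order $2$.

If $\lambda^*=-\infty$, then $f<0$ forces $\gamma_2=0$ and $\gamma_1\le0$. As $\lambda\to-\infty$ we have $f(\lambda)=\gamma_1+\kappa/\lambda+O(\lambda^{-2})$ and $f'(\lambda)\sim-\kappa/\lambda^2$. Hence $\lambda_{k+1}\sim2\lambda_k$ if $\gamma_1=0$, and $\lambda_{k+1}\sim(\gamma_1/\kappa)\lambda_k^2$ if $\gamma_1<0$.
\end{proof}

\subsection{Exponents of a parametric matrix inequality}\label{sec:2.2}
Let $p>1$. A finite set $R\subset\R$ containing $0$ and $p$ is {\it $p$-mediated} if each of its other points is the midpoint of two distinct points of $R$. We call these other points {\it inner}, and we call two such points {\it parents} of their midpoint. Necessarily $R\subset[0,p]$. Mediated sets were introduced by Reznick \cite{Rez}.

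The next theorem extracts a mediated set from a nearly optimal solution of a parametric SDP. The chain of subspaces in its proof is the one used in facial reduction \cite{BW}. Exponents are read off from $2\times2$ minors along such a chain by Sturm \cite{Sturm} and by Pataki and Touzov \cite{PaT}. Midpoint inequalities also govern tropical spectrahedra \cite{AGS}, and they are linked to mediated sets in \cite{BRSVY}. Here we need equations between the exponents, and we obtain them from optimality.

\begin{theorem}\label{thm:lmi}
Let $S_0,S_1,S_2,T_1,\dots,T_m$ be real symmetric matrices of the same size, and let $p>1$ and $c>0$. Suppose that, for all small $t>0$ and all real $\eta,\nu_1,\dots,\nu_m$,
\begin{equation}\label{opt}
S_0+tS_1+\eta S_2+\sum_i\nu_iT_i\succeq0\quad\Longrightarrow\quad\eta\ge ct^p .
\end{equation}
Let $y,\mu_1,\dots,\mu_m$ be semialgebraic functions with $\val y=p$ and
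$$
S(t):=S_0+tS_1+y(t)S_2+\sum_i\mu_i(t)T_i\succeq0\qquad\text{for small }t>0 .
$$
Let $W$ be the real span of the germs at $0+$ of $1,t,y,\mu_1,\dots,\mu_m$. For a constant vector $z$ put $\omega(z)=\val z^TS(t)z$. Let $\Omega$ be the set of valuations of the nonzero elements of $W$, and let $\Omega_+\subseteq\Omega$ be the set of finite values of $\omega$.

Then $|\Omega|=\dim W\le m+3$, and $\Omega$ contains a $p$-mediated set $R$ such that $1\in R$ and every inner point of $R$ has two parents in $R\cap\Omega_+$.
\end{theorem}

\begin{proof}
{\it Step 1: a basis of $W$.} Germs with distinct valuations are linearly independent, so $\Omega$ is finite. For each $\alpha\in\Omega$ choose a positive germ $\xi_\alpha\in W$ of valuation $\alpha$, taking $\xi_0=1$, $\xi_1=t$ and $\xi_p=y$. The valuation of a nonzero element of $W$ can be raised by subtracting a multiple of one $\xi_\alpha$. Hence these germs form a basis of $W$.

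Expanding the $\mu_i$ in this basis gives $S(t)=\sum_{\alpha\in\Omega}\xi_\alpha(t)C_\alpha$. Modulo the span of the $T_i$, the matrices $C_0,C_1,C_p$ equal $S_0,S_1,S_2$, and all other $C_\alpha$ vanish. So (\ref{opt}) implies, for real numbers $\zeta_\alpha$ with $\zeta_0=1$ and $\zeta_1>0$ small,
\begin{equation}\label{opt2}
\sum_{\alpha\in\Omega}\zeta_\alpha C_\alpha\succeq0\quad\Longrightarrow\quad\zeta_p\ge c\,\zeta_1^p .
\end{equation}

{\it Step 2: block structure.} The valuation of $z^TS(t)z'$ is the least $\alpha$ with $z^TC_\alpha z'\ne0$. Since $S(t)\succeq0$, the Cauchy--Schwarz inequality gives $\omega(z+z')\ge\min\{\omega(z),\omega(z')\}$ and
\begin{equation}\label{cs}
z^TC_\alpha z'\ne0\quad\Longrightarrow\quad2\alpha\ge\omega(z)+\omega(z').
\end{equation}
In particular, $\{\omega\ge\beta\}$ and $\{\omega>\beta\}$ are subspaces. For $\beta\in\Omega_+$ let $U_\beta$ be a complement of the second in the first. The whole space is the direct sum of the $U_\beta$ and of $\{\omega=\infty\}$. By (\ref{cs}), every $C_\alpha$ annihilates the last summand, so we discard it. The $(\beta,\gamma)$ block of $C_\alpha$ vanishes unless $2\alpha\ge\beta+\gamma$. The $(\beta,\beta)$ block of $C_\beta$ is positive definite, because $z^TS(t)z\sim(z^TC_\beta z)\,\xi_\beta(t)$ for $0\ne z\in U_\beta$.

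{\it Step 3: construction of $R$.} Start from $\Omega$. As long as some remaining point other than $0$ and $p$ is not the midpoint of two distinct remaining points of $\Omega_+$, delete one such point. Let $\alpha_1,\dots,\alpha_r$ be the deleted points in order, and let $R$ be the rest. It remains to show that $1\in R$.

Suppose that $1$ was deleted. Put $\theta_0(\alpha_j)=-2^{-j}$, and $\theta_0=0$ on $R$. If $\alpha\in\Omega$ is the midpoint of distinct $\beta,\gamma\in\Omega_+$, then
\begin{equation}\label{super}
2\theta_0(\alpha)\ge\theta_0(\beta)+\theta_0(\gamma).
\end{equation}
This is clear for $\alpha\in R$. For $\alpha=\alpha_j$ it holds because $\beta$ or $\gamma$ was deleted before $\alpha_j$.

Let $\theta(\alpha)=\theta_0(\alpha)+\delta\alpha(p-\alpha)$, with $\delta>0$ so small that $\theta(1)<0$. Then $\theta(0)=\theta(p)=0$, and $\theta$ satisfies (\ref{super}) strictly. Put $\pi_\alpha=\alpha+\epsilon\theta(\alpha)$. For a sufficiently small $\epsilon>0$ we have $\pi_0=0$, $\pi_p=p$ and $0<\pi_1<1$. Moreover, for $\alpha\in\Omega$ and $\beta,\gamma\in\Omega_+$,
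$$
2\alpha\ge\beta+\gamma\quad\Longrightarrow\quad 2\pi_\alpha>\pi_\beta+\pi_\gamma\ \text{ or }\ \alpha=\beta=\gamma .
$$

Apply to $\sum_\alpha t^{\pi_\alpha}C_\alpha$ the congruence that multiplies $U_\beta$ by $t^{-\pi_\beta/2}$. By Step 2, the result tends to a positive definite block diagonal matrix as $t\downarrow0$. Hence $\sum_\alpha t^{\pi_\alpha}C_\alpha\succeq0$ for small $t$. Now (\ref{opt2}) gives $t^p\ge c\,t^{p\pi_1}$ for all small $t>0$, which contradicts $\pi_1<1$.
\end{proof}

\subsection{The four orders}\label{sec:2.3}
Let $\Ord_m$ be the set of rational $p>1$ for which there is a $p$-mediated set $R$ that contains $1$, has at most $m+1$ inner points, and satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $R$ has an inner point greater than $1$;
\item[(b)] $R\setminus\{1\}$ is still $p$-mediated.
\end{itemize}
The requirement that (a) or (b) hold comes from well-definedness.

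\begin{theorem}\label{thm:nec}
Let $X$ be semialgebraic, let $f_2>0$ on $X$, and let $\lambda^*$ be attained. Under Assumption {\rm H}$_m$, the exact order of every infinite run belongs to $\Ord_m$.
\end{theorem}

\begin{proof}
Take $\sigma$, $\rho$ and $p$ from Lemma \ref{lem:newton}, and put $q=f_1-\lambda^*f_2$ and $h=f_2-\sigma$. Then $\rho(t)=\sup_X(th-q)$. By Assumption H$_m$, for small $t>0$ the number $\rho(t)$ is the infimum of those $\eta$ for which
\begin{equation}\label{dual}
\operatorname{Diag}\Big(M(q)-tM(h)+\eta E+\sum_i\nu_iM(g_i),\ \nu_1,\dots,\nu_m\Big)\succeq0
\end{equation}
has a solution $\nu$. Since $E\succeq0$, we may take $\eta=y(t):=2\rho(t)$ and select a semialgebraic solution $\nu=\mu(t)$. Theorem \ref{thm:lmi} gives a $p$-mediated set $R\subseteq\Omega$ that contains $1$ and has at most $m+1$ inner points.

If $R$ satisfies (a), we are done. If $R$ has at most $m$ inner points, then $R\cup\{(1+p)/2\}$ satisfies (a). If $1\notin\Omega_+$, then $1$ is not needed as a parent and $R$ satisfies (b). We show that the remaining case is impossible.

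In that case $R=\Omega$ has $m+3$ elements, its only elements in $[1,\infty)$ are $1$ and $p$, and $1\in\Omega_+$. Also $p\in\Omega_+$, since $p$ must be the larger parent of $1$. The germs $1,t,y,\mu_1,\dots,\mu_m$ are linearly independent, and every element of $W$ that is $O(t)$ is a combination of $t$ and $y$. Therefore
\begin{equation}\label{indep}
a_0+\sum_ia_i\mu_i(t)=O(t)\quad\Longrightarrow\quad a_0=a_1=\dots=a_m=0 .
\end{equation}

Choose $z_1,z_2$ with $\omega(z_1)=1$ and $\omega(z_2)=p$. They span a plane $Z$ on which $z^TS(t)z=O(t)$. Each diagonal block of (\ref{dual}) is positive semidefinite, so each contributes $O(t)$ on $Z$. Applying (\ref{indep}) to the scalar blocks shows that the last $m$ coordinates vanish on $Z$. We may thus regard $Z$ as a plane in $\R^{n+1}$. Applying (\ref{indep}) to the first block shows that the quadratic forms $M(q)$ and $M(g_i)$ vanish on $Z$. Hence
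$$
z^TS(t)z=-t\,z^TM(h)z+y(t)\,z^TEz\qquad(z\in Z).
$$
It follows that $z^TM(h)z\le0$ on $Z$, and that
$$
z_1^TM(h)z_1<0,\qquad z_2^TM(h)z_2=0,\qquad z_2^TEz_2>0 .
$$

By the last inequality, $\Lambda=\{x:(x,1)\in Z\}$ is a line in $\R^n$. All the $g_i$ vanish on it, so $\Lambda\subseteq X$. On $\Lambda$ we have $0<f_2\le\sigma$, with equality at the point given by $z_2$. A quadratic function that is bounded on a line is constant there, so $h\equiv0$ on $\Lambda$. By homogeneity and continuity, the form $M(h)$ vanishes on $Z$. This contradicts $z_1^TM(h)z_1<0$.
\end{proof}

\begin{theorem}[Attained case]\label{thm:four}
If {\rm(P)} is well-defined and attained, every infinite run has exact order $4/3$, $2$, $3$ or $4$.
\end{theorem}

\begin{proof}
Assume (N1) or (N2), and select a semialgebraic multiplier $\mu(t)$ for $\lambda^*+t$. Either $\mu(t)\ge0$ for all small $t$, or $\mu(t)<0$ for all small $t$. Put $g_1=g-v$ in the first case and $g_1=u-g$ in the second. By (\ref{mult}) and weak duality, Assumption H$_1$ holds. It remains to compute $\Ord_1$.

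A single inner point must be $p/2$. If there are two, say $\alpha<\beta$, then $\alpha\in\{\beta/2,\,p/2\}$ and $\beta\in\{p/2,\,(\alpha+p)/2\}$. So $(\alpha,\beta)$ is $(p/4,p/2)$, $(p/2,3p/4)$ or $(p/3,2p/3)$. As $1$ is an inner point, $p\in\{4/3,\,3/2,\,2,\,3,\,4\}$.

The sets $\{0,1,2,3\}$ and $\{0,1,2,4\}$ satisfy (a). The sets $\{0,1,2\}$ and $\{0,\frac23,1,\frac43\}$ satisfy (b). For $p=3/2$ the only candidate is $\{0,\frac12,1,\frac32\}$, which satisfies neither condition. Thus $\Ord_1=\{4/3,\,2,\,3,\,4\}$.
\end{proof}

\begin{rem}\rm
The exponent $3/2$ is excluded only by well-definedness. Take $X=\{x_3^2\le2x_1x_2\}$, $f_1=x_1^2$ and $f_2=1+2x_3-x_2^2$, which changes sign on $X$. For fixed $x_3$ and $t>0$, the minimum of $x_1^2+tx_2^2$ over $X$ is $\sqrt t\,x_3^2$. Hence $f(t)=-t-t^{3/2}$.
\end{rem}

\subsection{Examples}\label{sec:2.4}
The two examples below realize every case of Theorems \ref{thm:four} and \ref{thm:un}.

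\begin{exam}\label{ex:ball}\rm
Let $X=\{x\in\R^3:\|x\|^2\le2x_3\}$, the unit ball centered at $(0,0,1)$. Let $f_2=5+h$, with $f_1$ and $h$ as follows.
$$
\begin{array}{c|c|c|c}
f_1&h&\rho(t)\sim&\text{exact order}\\ \hline
x_3^2&x_1&\frac34t^{4/3}&4/3\\[2pt]
x_3^2&x_3&\frac14t^2&2\\[2pt]
x_2^2&2x_1x_2-x_3^2&t^3&3\\[2pt]
x_3^2&x_1x_3&\frac{27}{64}t^4&4
\end{array}
$$
\end{exam}

In each row $f_2\ge1$ on $X$, the value $\lambda^*=0$ is attained at the origin, and $-f(t)=5t+\rho(t)$ with $\rho(t)=\max_X(th-f_1)$. In the first, second and fourth rows, $\rho(t)$ is the maximum over $0\le s\le2$ of
$$
t\sqrt{2s-s^2}-s^2,\qquad ts-s^2,\qquad ts\sqrt{2s-s^2}-s^2,
$$
respectively. The maximizers tend to $0$ with $t$, and replacing $2s-s^2$ by $2s$ gives the stated equivalents. In the third row,
$$
th-f_1\le t^2x_1^2-tx_3^2\le2t^2x_3-tx_3^2\le t^3 .
$$
The feasible point with $x_3=t$, $x_2=tx_1$ and $x_1^2=(2t-t^2)/(1+t^2)$ gives the value $t^3(1+o(1))$. Lemma \ref{lem:newton}(iii) now applies to all four rows.

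\begin{exam}\rm
Let $X=\{x\in\R^2:x_1x_2=1\}$, so that $x_1$ ranges over the nonzero reals.
\end{exam}

For $f_1=x_1^2$ and $f_2=1+(1+x_1)^2$, the infimum $0$ is not attained. For $0<\lambda<1$ the subproblem is solved by $x_1=\lambda/(1-\lambda)$. A run with $0<\lambda_0<1$ is therefore infinite, and $\lambda_{k+1}\sim\lambda_k^2/2$.

Next let $f_2=x_1^2$, and let $f_1=2x_1$ or $f_1=2x_1-1$. Both problems are unbounded, and for $\lambda<0$ the subproblem is solved by $x_1=1/\lambda$. The iterations are $\lambda_{k+1}=2\lambda_k$ and $\lambda_{k+1}=2\lambda_k-\lambda_k^2$, respectively.

\section{The Dinkelbach method under several quadratic constraints (QCRQ)}\label{sec:3}
In this section we show that Theorem \ref{thm:nec} is exact for every $m$. We then describe $\Ord_m$ in arithmetic terms.

\begin{theorem}\label{thm:m}
The exact orders of infinite runs for well-defined and attained problems {\rm(QCRQ)} with $m$ constraints that satisfy Assumption {\rm H}$_m$ are precisely the elements of $\Ord_m$.
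\end{theorem}

\begin{proof}
By Theorem \ref{thm:nec}, we only have to realize a given $p\in\Ord_m$.

{\it Step 1: the problem.} Let $R$ be as in the definition of $\Ord_m$. Let $I$ be its set of inner points and let $\alpha^*=\max I$. For each $\alpha\in I$ choose parents $\alpha^-<\alpha^+$. If $\alpha^*>1$, put $\varepsilon=1$. Otherwise (b) holds; we then put $\varepsilon=-1$ and choose all parents different from $1$.

For each $\alpha\in I$ introduce a variable $x_\alpha$. Let $x'_\alpha$ be a further variable if $\alpha^+<p$, and the constant $1$ if $\alpha^+=p$. Let $x$ be the vector of all variables. Define quadratic functions $G_\beta$, $\beta\in R$, by the following identity in $\xi\in\R^R$:
\begin{equation}\label{G}
\sum_{\beta\in R}\xi_\beta G_\beta(x)=\sum_{\alpha\in I}\big(\xi_{\alpha^-}x_\alpha^2-2\xi_\alpha x_\alpha x'_\alpha+\xi_{\alpha^+}(x'_\alpha)^2\big)+\varepsilon\,\xi_{\alpha^*}\|x\|^2 .
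\end{equation}
Then $G_p$ is a positive constant, $G_0\ge0$, and $G_\beta(0)=0$ for $\beta<p$. Set
$$
f_1=G_0,\qquad f_2=K-G_1,\qquad X=\{x: G_\alpha(x)\le0\ \text{for all }\alpha\in I\setminus\{1\}\}.
$$
There are at most $m$ constraints, and copies of $-1\le0$ can be added to reach $m$.

If $\varepsilon=1$, then $G_{\alpha^*}\ge\|x\|^2-2x_{\alpha^*}$, so $X$ is compact. If $\varepsilon=-1$, then $f_2=K+2x_1+\|x\|^2$. In both cases the problem is well-defined for large $K$, and $\lambda^*=0$ is attained at $x=0$. Furthermore $-f(t)=Kt+\rho(t)$, where $\rho(t)=\sup_X(-G_0-tG_1)\ge0$.

{\it Step 2: upper bound.} Take $\xi_\beta=2^{\beta(\beta-1)}t^\beta$. Then $\xi_0=1$, $\xi_1=t$, and each ratio $\xi_{\alpha^-}\xi_{\alpha^+}/\xi_\alpha^2$ is a constant greater than $1$. So each bracket in (\ref{G}) is at least $c_0(\xi_{\alpha^-}x_\alpha^2+\xi_{\alpha^+}(x'_\alpha)^2)$, with $c_0>0$ independent of $t$. If $\varepsilon=-1$, every variable carries a weight $\xi_\beta$ with $\beta<1$ in this bound, and that weight dominates $\xi_{\alpha^*}=t$.

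Hence, in both cases, $M(\sum_\beta\xi_\beta G_\beta)\succ0$ for small $t>0$. On $X$ we have $G_0+tG_1+\xi_pG_p\ge\sum_\beta\xi_\beta G_\beta$. The objective of ${\rm (P)}_t$ is therefore coercive on $X$, the subproblem is attained, and $\rho(t)\le\xi_pG_p=O(t^p)$.

{\it Step 3: strong duality.} By Step 2, the Lagrange dual of ${\rm (P)}_t$ is a strictly feasible SDP. Its value therefore equals that of the relaxation
$$
\inf\{M(f_1-tf_2)\bullet Y:\ M(G_\alpha)\bullet Y\le0\ (\alpha\in I\setminus\{1\}),\ E\bullet Y=1,\ Y\succeq0\}.
$$
All the matrices $M(G_\beta)$ have nonpositive off-diagonal entries. As observed by Kim and Kojima \cite{KK}, the relaxation is then exact. Indeed, for feasible $Y$ we have $Y_{ij}\le\sqrt{Y_{ii}Y_{jj}}$, so the point with coordinates $\sqrt{Y_{ii}}$ lies in $X$ and has no larger objective value. Thus Assumption H$_m$ holds.

{\it Step 4: lower bound.} Let $t$ be small and $\rho(t)<y\le1$. By Step 3 there are $\xi_\beta\ge0$ with $\xi_0=1$ and $\xi_1=t$ such that $y+\sum_{\beta<p}\xi_\beta G_\beta$ is nonnegative everywhere. The $2\times2$ principal minors of its matrix give, for $\alpha\in I$,
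$$
\xi_\alpha^2\le\begin{cases}(\xi_{\alpha^-}+\xi_{\alpha^*})(\xi_{\alpha^+}+\xi_{\alpha^*}),&\alpha^+<p,\\
(\xi_{\alpha^-}+\xi_{\alpha^*})\,y,&\alpha^+=p.\end{cases}
$$
Put $\kappa_\beta=\xi_\beta y^{-\beta/p}$ for $\beta<p$, and let $\kappa=\max_\beta\kappa_\beta\ge\kappa_0=1$. Since $y\le1$, we have $\xi_\beta+\xi_{\alpha^*}\le(\kappa_\beta+\kappa_{\alpha^*})y^{\beta/p}$ for $\beta<p$. So $\kappa_\alpha^2\le2\kappa(\kappa_{\alpha^+}+\kappa_{\alpha^*})$ in the first case, and $\kappa_\alpha^2\le2\kappa$ in the second.

By induction on $j$, the $j$th largest inner point $\alpha$ satisfies $\kappa_\alpha\le4\kappa^{1-2^{-j}}$. Hence $\kappa\le4\kappa^{1-2^{-|I|}}$, that is, $\kappa\le C:=4^{2^{|I|}}$. Thus $t=\xi_1\le Cy^{1/p}$. Letting $y\downarrow\rho(t)$ gives $\rho(t)\ge(t/C)^p$. Therefore $\val\rho=p$, and Lemma \ref{lem:newton}(iii) completes the proof.
\end{proof}

To describe $\Ord_m$ we quote a result of Wang.

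\begin{lemma}[{\cite[Theorem 11 and Corollary 21]{Wang}}]\label{lem:wang}
Let $p=a/b>1$ be in lowest terms. The least number of inner points of a $p$-mediated set containing $1$ is $\lceil\log_2a\rceil$.
\end{lemma}

\begin{corollary}\label{cor}
Every element of $\Ord_m$ has the form $a/b$ with integers $1\le b<a\le2^{m+1}$. Every such fraction with $a$ even or $a\ge2b$ belongs to $\Ord_m$. In particular, the lowest order is $2^{m+1}/(2^{m+1}-1)$ and the highest is $2^{m+1}$.
\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{lem:wang}. For the second, let $p=a/b$. If $p=2$, use $\{0,1,2\}$. If $p>2$, use the set from Lemma \ref{lem:wang}. Its largest inner point is at least $p/2>1$, so (a) holds.

Now let $p<2$ and let $a$ be even. The fraction $p/(2-p)=(a/2)/(b-a/2)$ has numerator at most $2^m$. By Lemma \ref{lem:wang} and scaling, some $p$-mediated set $R'$ with at most $m$ inner points contains $2-p$. If $1\notin R'$, then $R'\cup\{1\}$ satisfies (b). If $1\in R'$, then $R'\cup\{(1+p)/2\}$ satisfies (a).
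\end{proof}

\section{On the role of strong duality}\label{sec:4}
The constraint of (P) is itself a pair of quadratic inequalities. One may ask whether every such pair leads to a finite list of orders. This fails even when both inequalities are convex.

\begin{theorem}\label{thm:all}
Every rational $p>1$ is the exact order of an infinite run for some well-defined {\rm(QCRQ)} with two convex constraints and a compact feasible set.
\end{theorem}

\begin{proof}
Write $p=a/b$ with integers $a>b\ge1$, and let $j=a-b$. The variables are $x=(x_0,\dots,x_a)$ and a scalar $s$. Put
$$
Jx=(x_1,\dots,x_a,0),\qquad\delta=1-\|x\|^2,\qquad\eta=s-x^TJx .
$$
Let $X$ be defined by $\eta-\delta\le0$ and $-\eta-\delta\le0$. Since $|x^TJx|\le\|x\|^2$, both constraints are convex, and they imply $\|x\|\le1$ and $|s|\le1$. Take
$$
f_1=\|Jx\|^2-s^2+3\delta+x_a^2,\qquad f_2=1+x_j^2 .
$$
Expanding $\|Jx-sx\|^2$ shows that
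$$
f_1=\|Jx-sx\|^2+x_a^2+(3+s^2)\delta-2s\eta\ \ge\ \|Jx-sx\|^2+x_a^2\quad\text{on }X .
$$
So $\lambda^*=0$ is attained at $x=(1,0,\dots,0)$, $s=0$. We have $-f(t)=t+\rho(t)$ with $\rho(t)=\max_X(tx_j^2-f_1)$.

At a feasible point put $e=\sqrt{f_1}$. Then $|x_{i+1}-sx_i|\le e$ for $i<a$, and $|x_a|\le e$. Hence $|x_i-s^ix_0|\le ie$ for $i\le a$, and $|s^ax_0|\le(a+1)e$. Since $|x_0|\le1$ and $e$ is bounded on $X$,
$$
|x_j|\le je+|s^ax_0|^{j/a}\le Ce^{j/a}
$$
for a constant $C$. Therefore $\rho(t)\le\max_{e\ge0}(C^2te^{2j/a}-e^2)=O(t^{a/b})$.

For the reverse bound, let $x$ be the unit vector proportional to $(1,r,\dots,r^a)$ with $0<r\le1/2$, and let $s=x^TJx$. Then $\delta=\eta=0$ and $\|Jx-sx\|\le\|Jx-rx\|=r|x_a|$. So $f_1\le2r^{2a}$, while $x_j^2\ge r^{2j}/2$. The choice $r^{2b}=t/8$ gives $\rho(t)\ge2(t/8)^{a/b}$ for small $t$. Thus $\val\rho=p$, and Lemma \ref{lem:newton}(iii) applies.
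\end{proof}

Theorem \ref{thm:un} does not extend to two unrelated constraints either.

\begin{exam}\rm
Minimize $x_3^2/x_1^2$ subject to $x_1x_2\ge1$ and $x_3\ge x_1^2$.
\end{exam}

This problem is well-defined, and $\lambda^*=0$ is not attained. For $\lambda>0$ the solutions of the subproblem satisfy $x_3=x_1^2=\lambda/2$. Hence $\lambda_{k+1}=\lambda_k/2$, and the convergence is only linear.

\section{Conclusion and Further Research}\label{sec:5}
We have classified the asymptotic behavior of all infinite runs of the Dinkelbach method for a well-defined ratio of quadratic functions under a two-sided quadratic constraint. When the infimum is finite, the exact order is $4/3$, $2$, $3$ or $4$, in every dimension. The strong duality that allows an SDP to replace the iteration is also the reason why the iteration is fast. For attained problems with $m$ constraints and no duality gap, the orders form the finite set $\Ord_m$.

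Our results concern exact solutions of the subproblems, and the constants depend on the instance. It would be useful to bound, in terms of the data, the number of steps taken before the asymptotic rate sets in. We have also not classified the runs of unattained problems under Assumption H$_m$ for $m\ge2$.

\end{document}
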